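# Inference Metaprogramming with Dimension-Free Convergence Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** An inference metaprogram reads the current trace of a probabilistic program, decides which stochastic choices to resample, and passes them to an MCMC algorithm. Handa, Mansinghka, and Rinard gave conditions under which such a metaprogram converges, but no rate. We prove rates that depend neither on the number of choices nor on how the selection is computed. Suppose that finitely many reversible selection strategies together free every choice in every trace. On any graphical model of bounded degree, the relaxation time of the metaprogram, in steps, is then at most a constant times that of single-site Gibbs sampling, in full sweeps. We also obtain a dimension-free rate for strongly log-concave posteriors and $O(\log n)$ mixing for spectrally independent spin systems. The constants depend on the number of strategies and on their overlap, and the dependence on overlap is unavoidable. For independent fair coins, $m$ overlapping strategies can have relaxation time superpolynomial in $m$, whereas $m$ disjoint strategies have relaxation time exactly $m$.

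## 1 Introduction

Languages such as Venture let a programmer write an inference algorithm as a program [18]. This *inference metaprogram* repeatedly selects part of the current execution trace, called a subproblem, and applies an MCMC algorithm to it. The selection is ordinary code, so it can branch on the values in the trace. Handa, Mansinghka, and Rinard [15] identified two conditions on the selection, reversibility and connectivity, that give convergence to the posterior.

Programmers use subproblems to make inference fast, and an asymptotic guarantee does not say whether they have succeeded. This paper gives quantitative guarantees.

### 1.1 Subproblem Selection and Convergence Rates

When subproblems are fixed blocks of variables, rates are well understood. For independent variables, the Efron–Stein and Shearer inequalities show that any $m$ blocks covering the variables give relaxation time at most $m$. Similar bounds hold for weakly dependent spin systems [4, 6].

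These arguments need the block to be chosen independently of the state. Coupling does not offer an easy substitute, because two traces that differ in one frozen choice can select unrelated subproblems. Direct comparison with single-site updates does apply. However, it credits each step with updating only one of the $n$ choices, and so loses a factor of $n$.

### 1.2 Our Result

We remove this factor. Consider $m$ reversible strategies such that, in every trace, every choice lies in at least one and at most $r$ of the selected subproblems. Put
$$\Gamma(m,r)=(2^r-1)\sum_{k=1}^{r}\binom mk .$$
Then $\Gamma(m,1)=m$ and $\Gamma(m,r)\le\min\{(2m)^r,4^m\}$. For a metaprogram that picks a strategy uniformly and solves its subproblem exactly, we prove the following.

- **Dimension-Free Relaxation:** The relaxation time is at most $\Gamma(m,r)(1+\Delta/\lambda)$. Here $1/\lambda$ is the relaxation time of single-site Gibbs sampling in sweeps, and $\Delta$ is at most the degree of the graphical model. Choices may be discrete or continuous, there may be infinitely many, and their interactions may be arbitrarily strong. For strongly log-concave posteriors, the condition number can replace $1+\Delta/\lambda$.

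- **Logarithmic Mixing:** For marginally bounded, spectrally independent spin systems of bounded degree, the metaprogram mixes in $O(\Gamma(m,r)\log n)$ steps from every initial trace.

- **The Cost of Overlap:** For independent fair coins, the relaxation time can be $m^{\Omega(\sqrt r)}$ when $m$ is large in terms of $r$. With unrestricted overlap it can be $m^{\Omega(\log m/\log\log m)}$. No bound polynomial in $m$ is possible.

Section 5 extends the upper bounds to nested metaprograms with inexact subproblem solvers.

The upper bounds rest on two observations. First, an intersection of reversible strategies is reversible, so inclusion–exclusion turns any cover into an exact cover with signs. Second, whether two choices are both free does not depend on their values. This allows a Bochner-type inequality to be applied inside subproblems that vary with the state.

## 2 Traces and Selection Model

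**Traces:** Let $V$ be a finite or countable set of addresses. Address $i$ takes values in a standard Borel probability space $(\Omega_i,\mu_i)$. The posterior $\pi$ has a density $p$ with respect to $\bigotimes_i\mu_i$, and the set of traces is $T=\{p>0\}$. Expectations, norms, and inner products refer to $\pi$ unless marked otherwise.

For $I\subseteq V$, the *$I$-fibre* of $x\in T$ is the set of traces that agree with $x$ outside $I$. Let $P_I$ be conditional expectation given the values outside $I$, so that $P_I$ averages over $I$-fibres. Write $P_i=P_{\{i\}}$ and $R_if=f-P_if$.

**Strategies:** A *strategy* is a measurable map $S$ from traces to subsets of $V$, with countable range. Addresses in $S(x)$ are *free* and the rest are *frozen*. The *class* of $x$ is its $S(x)$-fibre.

**Definition 1 (Reversible strategy).** $S$ is *reversible* if $S(y)=S(x)$ for every $x\in T$ and every $y$ in the class of $x$.

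The classes then partition $T$. This is the reversibility condition of [15] written in coordinates, with one free set named for each class. Any program that reads values adaptively and frees only addresses that it has not read is reversible.

**Open Universes:** If an execution uses a finite but unbounded set of addresses, fill the unused addresses with independent dummy values. A subproblem then freezes finitely many used addresses and leaves all the others free.

**Definition 2 (Covering family).** Reversible strategies $S_1,\dots,S_m$ form a *covering family of overlap $r$*, where $1\le r\le m$, if
$$1\le|\{a: i\in S_a(x)\}|\le r\qquad\text{for all }x\in T,\ i\in V.$$

**Subproblem Variance and Entropy:** For reversible $S$, put $P_S=\sum_I 1_{\{S=I\}}P_I$. The event $\{S=I\}$ is a union of $I$-fibres, so its indicator commutes with $P_I$. Hence $P_S$ is an orthogonal projection. It is the kernel that resamples the subproblem exactly.

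For $f\in L^2(\pi)$, define
$$D_S(f)=\|f-P_Sf\|^2 .$$
For a probability measure $\nu=f\pi$ on a finite trace space, define
$$\operatorname{Ent}f=\mathrm{KL}(\nu\,\|\,\pi),\qquad H_S(f)=\operatorname{Ent}f-\operatorname{Ent}P_Sf .$$
By the chain rule, $H_S(f)$ is the $\nu$-average of $\mathrm{KL}(\nu(\cdot\mid C)\,\|\,\pi(\cdot\mid C))$ over classes $C$.

Given a family, let $\bar D$ and $\bar H$ be the averages of $D_{S_a}$ and $H_{S_a}$ over $a$. The *relaxation time* of the family is the least $\tau$ with $\operatorname{Var}f\le\tau\bar D(f)$ for all $f$. It is the inverse spectral gap of $\frac1m\sum_aP_{S_a}$.

**Example 1 (Three bits).** Let $V=\mathbb Z_3$, and let
$$S_a(x)=\begin{cases}\{a+1,a+2\}&\text{if }x_a=1,\\ \{a+2\}&\text{if }x_a=x_{a+1}=0,\\ \emptyset&\text{otherwise.}\end{cases}$$
This is a covering family of overlap 2. Suppose the bits are independent and equal 1 with probability $9/10$, and let $f$ be their majority. Then $\sum_aD_{S_a}(f)=\frac{55}{56}\operatorname{Var}f$. The relaxation time exceeds 3, so the bound for fixed blocks already fails.

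## 3 Factorization over State-Dependent Subproblems

### 3.1 Preliminaries

Overlapping fixed blocks can be trimmed until they are disjoint. This does not work for strategies, because $S\setminus S'$ need not be reversible. Intersections behave better.

**Lemma 1.** *If $S$ and $S'$ are reversible, then so is $S\cap S'$. Moreover, $D_{S\cap S'}\le D_S$ and $H_{S\cap S'}\le H_S$.*

The proof is in Appendix A.1.

Fix a covering family of overlap $r$. Let $\mathcal A$ be the collection of sets $A\subseteq\{1,\dots,m\}$ with $1\le|A|\le r$, and put $S_A=\bigcap_{a\in A}S_a$. For every trace and address,
$$\sum_{A\in\mathcal A}(-1)^{|A|+1}1_{\{i\in S_A\}}=1,\qquad \sum_{A\in\mathcal A}1_{\{i\in S_A\}}\le 2^r-1.\tag{1}$$
Lemma 1 gives $D_{S_A}\le|A|^{-1}\sum_{a\in A}D_{S_a}$, and likewise for $H$. By symmetry,
$$\sum_{A\in\mathcal A}D_{S_A}\le|\mathcal A|\,\bar D,\qquad \sum_{A\in\mathcal A}H_{S_A}\le|\mathcal A|\,\bar H.\tag{2}$$
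Note that $\Gamma(m,r)=(2^r-1)|\mathcal A|$.

### 3.2 Splittings

We want to write a function as a sum of one piece per address, so that the pieces collected by reversible strategies remain small. For functions $(g_i)_{i\in V}$, put $g_S=\sum_i1_{\{i\in S\}}g_i$.

**Definition 3 (Splittable posterior).** $\pi$ is *$\kappa$-splittable* if, for every mean-zero $f\in L^2(\pi)$ and every $\delta>0$, there are $g_i\in L^2(\pi)$, all but finitely many zero, with these properties.

1. $P_ig_i=0$ for all $i$.
2. $\|f-\sum_ig_i\|\le\delta$.
3. For all finite families of reversible strategies $S_a$ and weights $c_a\ge0$ such that $\sum_ac_a1_{\{i\in S_a\}}\le h$ at every trace and address,
$$\sum_ac_a\|g_{S_a}\|^2\le h\,(\kappa\|f\|^2+\delta).$$

Two parameters control splittability in general.

**Definition 4 (Sweep gap).** $\lambda$ is the largest constant such that $\lambda\operatorname{Var}f\le\sum_i\|R_if\|^2$ for all $f\in L^2(\pi)$.

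With $n$ addresses, random-scan single-site Gibbs sampling has spectral gap $\lambda/n$. Testing a function of one address shows that $\lambda\le1$ unless $\pi$ is a point mass.

**Definition 5 (Interaction bound).** For each pair $\{i,j\}$, let $\rho_{ij}\in[0,1]$ be a measurable function of the values outside $\{i,j\}$. Suppose that, conditionally on those values, every function of $x_i$ and every function of $x_j$ have correlation at most $\rho_{ij}$. We call $\Delta$ an *interaction bound* if $\sum_{j\ne i}\rho_{ij}\le\Delta$ almost surely for all $i$.

In a graphical model, take $\rho_{ij}=1$ for neighbours and $\rho_{ij}=0$ otherwise. The maximum degree is therefore an interaction bound. For independent choices, $\Delta=0$ and $\lambda=1$.

**Lemma 2.** *If $\lambda>0$ and $\Delta<\infty$, then $\pi$ is $(1+\Delta/\lambda)$-splittable.*

**Lemma 3.** *Let $\pi\propto e^{-U}$ on $\mathbb R^n$, where $U$ is smooth and $\alpha I\preceq\nabla^2U\preceq\kappa\alpha I$ for some $\alpha>0$. Then $\pi$ is $\kappa$-splittable.*

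Both proofs are in Appendix A.2.

### 3.3 Factorization of Variance

**Theorem 1.** *Let $\pi$ be $\kappa$-splittable.*

*(a) Every covering family of $m$ strategies and overlap $r$ satisfies*
$$\operatorname{Var}f\le\kappa\,\Gamma(m,r)\,\bar D(f).$$

*(b) Suppose that reversible strategies $S_a$ and weights $w_a\ge0$ are balanced, meaning that $\sum_aw_a1_{\{i\in S_a\}}$ equals the same $\gamma>0$ at every trace and address. Then*
$$\gamma\operatorname{Var}f\le\kappa\sum_aw_aD_{S_a}(f).$$

*Proof.* Assume that $f$ has mean zero, and take $(g_i)$ from Definition 3. For $i\in I$ we have $P_Ig_i=P_IP_ig_i=0$. Thus $P_Sg_S=0$ for every reversible $S$, and
$$|\langle f,g_S\rangle|=|\langle f-P_Sf,g_S\rangle|\le D_S(f)^{1/2}\|g_S\|.$$
By (1), $\sum_ig_i=\sum_{A\in\mathcal A}(-1)^{|A|+1}g_{S_A}$. Cauchy–Schwarz, (2), and property 3 with $h=2^r-1$ give
$$\Big\langle f,\sum_ig_i\Big\rangle^2\le\Big(\sum_{A}D_{S_A}(f)\Big)\Big(\sum_{A}\|g_{S_A}\|^2\Big)\le\Gamma(m,r)\,\bar D(f)\,(\kappa\|f\|^2+\delta).$$
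Letting $\delta\to0$ proves (a). For (b), apply the same argument to $\gamma\sum_ig_i=\sum_aw_ag_{S_a}$, with $h=\gamma$. ∎

The theorem is sharp for independent choices when $r=1$. In that case any function $f$ of one address has $\sum_aD_{S_a}(f)=\operatorname{Var}f$, so the relaxation time is exactly $m$.

### 3.4 Factorization of Entropy

Mixing from a single initial trace requires an entropy inequality. In this subsection $V$ and all $\Omega_i$ are finite, and we fix a covering family of $m$ strategies and overlap $r$.

**Lemma 4.** *If $\pi$ is a product measure, then $\operatorname{Ent}f\le4\Gamma(m,r)\bar H(f)$ for every density $f$.*

The proof is in Appendix A.3. The lemma lets us transfer inequalities for fixed blocks to state-dependent subproblems. We regard a fixed block as a constant strategy.

**Theorem 2.** *Suppose $V=V_1\cup\dots\cup V_\chi$, where the choices in each $V_c$ are conditionally independent given those outside $V_c$. Suppose also that $\operatorname{Ent}f\le C\sum_cH_{V_c}(f)$ for all densities $f$. Then*
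$$\operatorname{Ent}f\le4\chi C\,\Gamma(m,r)\,\bar H(f).$$

*Proof.* On each $V_c$-fibre, $\pi$ is a product measure, and the strategies $S_a\cap V_c$ form a covering family of overlap $r$. Apply Lemma 4 on each fibre and average under $f\pi$. Together with Lemma 1, this gives
$$H_{V_c}(f)\le4\Gamma(m,r)\,\frac1m\sum_aH_{S_a\cap V_c}(f)\le4\Gamma(m,r)\bar H(f).$$
Now sum over $c$. ∎

## 4 Covering and the Cost of Overlap

Covering is necessary for any guarantee that holds uniformly over posteriors.

**Lemma 5.** *Let $S_1,\dots,S_m$ be reversible on a finite product space with at least two values per address. If they do not form a covering family, their relaxation time is unbounded over product posteriors of full support.*

*Proof.* Suppose that every strategy freezes $i$ at $x$. The event $\{i\in S_a\}$ is a union of $\{i\}$-fibres, so every strategy freezes $i$ on the whole $\{i\}$-fibre of $x$. Take the $i$-th marginal uniform, and let the other marginals tend to the point masses at $x_j$. For a nonconstant function $f$ of address $i$,
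$$D_{S_a}(f)=\pi(i\in S_a)\operatorname{Var}f\longrightarrow0. \qquad ∎$$

For fixed blocks and independent choices, the relaxation time is at most $m$ whatever the overlap. One might therefore expect the growth of $\Gamma(m,r)$ with $r$ to be an artifact of inclusion–exclusion. The next theorem shows that the exponent of $m$ must grow.

**Theorem 3.** *Let $d\ge1$ and $m\ge(32d)^{40d}$ be integers. For some $n$, there is a covering family of $m$ strategies and overlap $968d^2$ on $\{0,1\}^n$ whose relaxation time under the uniform distribution is at least $m^{d/10}$.*

The proof is in Appendix A.4. The slow function is the sum of the bits plus $d$ layers of modular checksums. When a subproblem is resampled, the change in each layer cancels the change in the layer below, and only a small remainder in the top layer survives. Additional strategies cover the rare addresses at which all the available cancellations fail.

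**Corollary 1.** *Let $\tau(m,r)$ be the supremum of the relaxation time over product posteriors and covering families of $m$ strategies and overlap $r$. Then $\tau(m,1)=m$. There is an absolute constant $c>0$ such that*
$$m^{c\sqrt r}\le\tau(m,r)\le(2m)^r\qquad\text{for }m\ge m_0(r),$$
$$m^{c\log m/\log\log m}\le\tau(m,m)\le4^m\qquad\text{for all large }m.$$

*Proof.* Theorem 1 and Lemma 2 give the upper bounds. Disjoint fixed blocks give $\tau(m,r)\ge m$, which handles $r<968$. For the remaining lower bounds, apply Theorem 3 with $d=\lfloor\sqrt{r/968}\rfloor$, or with the largest $d$ such that $(32d)^{40d}\le m$. ∎

## 5 Inference Metaprograms

### 5.1 Preliminaries

**Nested Subproblems:** A metaprogram in the language of [15] is a finite tree. An internal node chooses a child with fixed probabilities. Each edge selects a subproblem of the current subproblem, and each leaf runs a black-box MCMC algorithm. An inner strategy may depend on values frozen further out, and it must be reversible on each outer class.

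Number the leaves $1,\dots,m$. Let $w_a>0$ be the probability of reaching leaf $a$, and let $S_a(x)$ be the set of addresses free at that leaf. If $y$ agrees with $x$ outside $S_a(x)$, then induction from the root shows that every strategy on the path makes the same selection at $x$ and $y$. So $S_a$ is reversible. One step of the metaprogram has kernel $K=\sum_aw_aK_a$, where $K_a$ stays in the current $S_a$-class and preserves the conditional posterior on it.

**Solver Quality:** The solvers have *variance quality* $\beta\in(0,1]$ if
$$\|K_af-P_{S_a}f\|^2\le(1-\beta)D_{S_a}(f)\qquad\text{for all }a\text{ and }f.$$
They have *entropy quality* $\beta$ if $H_{S_a}(f')\le(1-\beta)H_{S_a}(f)$ whenever $f'\pi=(f\pi)K_a$. These conditions hold when each solver contracts variance, respectively relative entropy, by the factor $1-\beta$ on every class. Exact solvers have $\beta=1$. Put $\theta=\beta m\min_aw_a$.

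### 5.2 Convergence Rates

**Theorem 4.** *Suppose that the leaf strategies form a covering family of overlap $r$.*

*(a) If $\pi$ is $\kappa$-splittable and the solvers have variance quality $\beta$, then*
$$\operatorname{Var}(K^tf)\le\Big(1-\frac{\theta}{\kappa\,\Gamma(m,r)}\Big)^t\operatorname{Var}f.$$
*If the weighted leaf strategies are balanced, the factor in parentheses can be replaced by $1-\beta\gamma/\kappa$.*

*(b) If the hypotheses of Theorem 2 hold and the solvers have entropy quality $\beta$, then*
$$\mathrm{KL}(\nu K^t\,\|\,\pi)\le\Big(1-\frac{\theta}{4\chi C\,\Gamma(m,r)}\Big)^t\mathrm{KL}(\nu\,\|\,\pi).$$

*Proof.* Since $P_{S_a}K_a=P_{S_a}$,
$$\operatorname{Var}(K_af)=\operatorname{Var}(P_{S_a}f)+\|K_af-P_{S_a}f\|^2\le\operatorname{Var}f-\beta D_{S_a}(f).$$
By convexity,
$$\operatorname{Var}(Kf)\le\operatorname{Var}f-\beta\sum_aw_aD_{S_a}(f)\le\operatorname{Var}f-\theta\bar D(f).$$
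Theorem 1 now gives (a).

For (b), let $f'\pi=(f\pi)K_a$. The kernel $K_a$ does not change the class, so $P_{S_a}f'=P_{S_a}f$. Hence $\operatorname{Ent}f'\le\operatorname{Ent}f-\beta H_{S_a}(f)$. Convexity and Theorem 2 finish the proof. ∎

To apply (b), we use a theorem of Blanca et al. [4, Theorem 1.7] about spin systems, in the sense of that paper, on graphs of maximum degree $\Delta$. It assumes two properties under every feasible conditioning on a set of spins.

- The system is *$b$-marginally bounded*: every possible value of every spin has probability at least $b$.
- The system is *$\eta$-spectrally independent*: the matrix with entries $\pi(x_j=s'\mid x_i=s)-\pi(x_j=s')$ for $i\ne j$, and zero for $i=j$, has largest eigenvalue at most $\eta$.

The conclusion is that, for some $C=C(b,\eta,\Delta)$, all probability weights $\alpha_B$ on fixed blocks satisfy
$$\Big(\min_i\sum_{B\ni i}\alpha_B\Big)\operatorname{Ent}f\le C\sum_B\alpha_BH_B(f).$$

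**Corollary 2.** *For such a system on $n$ spins, consider a metaprogram as in Theorem 4 whose solvers have entropy quality $\beta$. From any initial trace, it is within total variation distance $\varepsilon$ of $\pi$ after $t$ steps whenever*
$$t\ge\frac{4(\Delta+1)C\,\Gamma(m,r)}{\theta}\,\log\frac{n\log(1/b)}{2\varepsilon^2}.$$

*Proof.* Uniform weights on the classes of a proper $(\Delta+1)$-colouring give the hypotheses of Theorem 2. Every trace has probability at least $b^n$, so the initial relative entropy is at most $n\log(1/b)$. Apply Theorem 4(b) and Pinsker's inequality. ∎

By [4], this covers the ferromagnetic Ising model throughout the tree uniqueness region, and proper colourings with more than $11\Delta/6$ colours.

## 6 Related Work

**Inference Metaprogramming:** Mansinghka et al. [18] developed subproblem-based programmable inference. Reversible strategies and the nested metaprogram language come from Handa, Mansinghka, and Rinard [15], whose guarantee is asymptotic. The passage from exact to inexact solvers in Theorem 4 is a standard comparison for hybrid Gibbs chains; see Qin, Ju, and Wang [20].

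**Block Dynamics:** For fixed blocks, the basic inequalities are those of Efron and Stein [11] and Shearer [8]. Caputo and Parisi [6] and Blanca et al. [4] extended entropy factorization to spin systems. Ascolani, Lavenant, and Zanella [1] treat log-concave targets. Recent preprints give degree-free entropy factorization [9] and sharp spectral gaps for block dynamics [17]. These results choose blocks independently of the state.

Particular state-dependent chains, such as Swendsen–Wang [4] and field dynamics [7], have their own analyses. The select-update dynamics of [4] allows state-dependent blocks, but a contractive coupling is a hypothesis there. We know of no earlier dimension-free comparison with single-site Gibbs sampling for arbitrary reversible selection.

**Bochner Methods:** Proving a Poincaré inequality by solving a dual equation goes back to Hörmander [16]. For Bochner identities, see [2] for diffusions and [5] for jump processes. The two-projection inequality in Appendix A.2 is due to Fannes, Nachtergaele, and Werner [12]. Our contribution is to localize these estimates to state-dependent subproblems and combine them with (1).

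**Subcube Partitions:** On a Boolean cube, a reversible strategy is a subcube partition [13]. In statistics it is a deterministic coarsening at random [14]. Inequalities for decision trees [19, 21] involve the probability of reading a variable, averaged over the input. Such averages cannot replace covering, since a balanced function can be computed while each bit is rarely read [3]. The checksums in Theorem 3 adapt an idea from hat-guessing games [10], in which players coordinate through a check that none of them sees in full.

## 7 Conclusion

A finite metaprogram can select its subproblems by arbitrary reversible computations and still converge at a dimension-free rate, provided that in every trace each choice is freed by some strategy. For independent choices, disjoint state-dependent subproblems have the same relaxation time as disjoint fixed blocks. Overlapping covers can be superpolynomially slower.

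We have not determined the exact cost of overlap: the exponent of $m$ lies between order $\sqrt r$ and $r$. Our bounds also count metaprogram steps, so the cost of solving each subproblem must be accounted for separately.

## A Appendix

### A.1 Intersections

*Proof of Lemma 1.* Put $S''=S\cap S'$. If $y$ agrees with $x$ outside $S''(x)$, then $y$ lies in both the $S$-class and the $S'$-class of $x$. Hence $S''(y)=S''(x)$.

Every $S''$-class lies in an $S$-class, so $P_{S''}P_S=P_S$. Thus $P_Sf$ lies in the range of $P_{S''}$, and $D_{S''}(f)\le D_S(f)$. Taking adjoints gives $P_S=P_SP_{S''}$. By Jensen's inequality, $\operatorname{Ent}P_Sf\le\operatorname{Ent}P_{S''}f$, which says that $H_{S''}(f)\le H_S(f)$. ∎

### A.2 Splittings

*Proof of Lemma 2.*

**Step 1: Two addresses.** We claim that, for $u\in L^2(\pi)$ and $i\ne j$,
$$B_{ij}:=P_{\{i,j\}}\Big[2(R_iu)(R_ju)+\rho_{ij}\big((R_iu)^2+(R_ju)^2\big)\Big]\ge0.\tag{3}$$
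Fix the values outside $\{i,j\}$, write $\rho=\rho_{ij}$, and work with mean-zero functions under the conditional law. For such a function $\phi$, the projections $P_i\phi$ and $P_j\phi$ are mean-zero functions of $x_j$ and $x_i$, respectively. Therefore
$$\|(P_i+P_j)\phi\|^2\le(1+\rho)\big(\|P_i\phi\|^2+\|P_j\phi\|^2\big)=(1+\rho)\langle\phi,(P_i+P_j)\phi\rangle.$$
So $P_i+P_j$ has spectrum in $[0,1+\rho]$, and $R_i+R_j$ has spectrum in $[1-\rho,2]$. It follows that
$$(R_i+R_j)^2\succeq(1-\rho)(R_i+R_j).$$
Evaluating this at $u$ minus its conditional mean gives (3).

**Step 2: Localization.** Let $V_N\subseteq V$ be finite, and put $L_N=\sum_{i\in V_N}R_i$. Set $g_i=R_iu$ for $i\in V_N$, and $g_i=0$ otherwise. Then $P_ig_i=0$. The sums below range over $V_N$.

For reversible $S$, the event $\{i,j\in S\}$ is a union of $\{i,j\}$-fibres. Its indicator commutes with $P_{\{i,j\}}$, so
$$\|g_S\|^2\le\sum_iE\big[1_{\{i\in S\}}g_i^2\big]+\sum_{i<j}E\big[1_{\{i,j\in S\}}B_{ij}\big].$$
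By (3), every indicator multiplies a nonnegative function. For a weighted family as in Definition 3, we obtain
$$\begin{aligned}\sum_ac_a\|g_{S_a}\|^2&\le h\Big(\sum_i\|g_i\|^2+\sum_{i<j}EB_{ij}\Big)\\&=h\Big(\|L_Nu\|^2+\sum_iE\Big[g_i^2\sum_{j\ne i}\rho_{ij}\Big]\Big)\\&\le h\big(\|L_Nu\|^2+\Delta\langle u,L_Nu\rangle\big).\end{aligned}\tag{4}$$

**Step 3: The choice of $u$.** Let $f$ have mean zero. If $V$ is finite, take $V_N=V$ and the mean-zero solution of $L_Nu=f$. Then $\langle u,L_Nu\rangle\le\|f\|^2/\lambda$, and (4) proves the lemma.

If $V$ is infinite, let $V_N$ increase to $V$. Fix $\epsilon>0$ and put $u_N=(L_N+\epsilon)^{-1}f$. These functions have mean zero and satisfy $\|u_N\|\le\|f\|/\epsilon$ and $\|L_Nu_N\|\le\|f\|$. Along a subsequence, $u_N$ converges weakly to a mean-zero $u$, and
$$\langle u_N,L_Nu_N\rangle+\epsilon\|u_N\|^2=\langle f,u_N\rangle\longrightarrow\langle f,u\rangle.$$
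Weak lower semicontinuity, applied to each fixed $L_{N_0}\preceq L_N$, gives
$$\lambda\|u\|^2\le\sum_i\|R_iu\|^2\le\langle f,u\rangle.$$
Hence $\langle f,u\rangle\le\|f\|^2/\lambda$. For large $N$ in the subsequence,
$$\langle u_N,L_Nu_N\rangle\le\frac{\|f\|^2}{\lambda}+\epsilon,\qquad \|f-L_Nu_N\|^2=\epsilon^2\|u_N\|^2\le\epsilon\Big(\frac{\|f\|^2}{\lambda}+\epsilon\Big).$$
Use $u_N$ in Step 2, with $\epsilon$ small in terms of $\delta$. ∎

*Proof of Lemma 3.* For $u\in C_c^\infty(\mathbb R^n)$, put $g_i=-\partial_i^2u+(\partial_iU)(\partial_iu)$. Integration by parts gives $P_ig_i=0$. On each $I$-fibre it also gives the integrated Bochner identity
$$P_I\Big[\Big(\sum_{i\in I}g_i\Big)^2\Big]=P_I\Big[\sum_{i,j\in I}\big((\partial_{ij}u)^2+(\partial_{ij}U)(\partial_iu)(\partial_ju)\big)\Big].$$
Apply this on $\{S=I\}$ and use the upper bound on the Hessian:
$$\|g_S\|^2\le E\Big[\sum_{i,j\in S}(\partial_{ij}u)^2+\kappa\alpha\sum_{i\in S}(\partial_iu)^2\Big].$$
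For a weighted family as in Definition 3, it follows that
$$\sum_ac_a\|g_{S_a}\|^2\le h\kappa\,E\Big[\sum_{i,j}(\partial_{ij}u)^2+\alpha|\nabla u|^2\Big]\le h\kappa\Big\|\sum_ig_i\Big\|^2.$$
The last step uses the identity with $I=V$ and the lower bound on the Hessian.

The operator $u\mapsto\sum_ig_i$ is essentially self-adjoint on $C_c^\infty(\mathbb R^n)$ [2, Section 3.2], and the kernel of its closure consists of the constants. Its range is therefore dense among mean-zero functions. Choose $u$ so that $\sum_ig_i$ is sufficiently close to $f$. ∎

### A.3 Entropy

*Proof of Lemma 4.* We begin with two scalar inequalities. For $\varrho\ge0$, $\ell=\log\frac{1+\varrho}2$, and $|t|\le1$,
$$\varrho\log\varrho-\varrho+1\le2(\varrho-1)\ell,\qquad e^{t\ell}-1-t\ell\le\tfrac{t^2}2(\varrho-1)\ell.\tag{5}$$
For $\varrho\ge1$, the left side of the first inequality is $\int_1^\varrho\log s\,ds$, which is at most $(\varrho-1)\ell$ by concavity. For $\varrho<1$, it is at most $(1-\varrho)^2$, and $-\ell\ge(1-\varrho)/2$. For the second inequality, comparison of power series gives
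$$e^{t\ell}-1-t\ell\le t^2\big(e^{|\ell|}-1-|\ell|\big)\le\tfrac{t^2}2|\ell|\big(e^{|\ell|}-1\big),$$
and $e^{|\ell|}-1\le|\varrho-1|$.

Order the addresses and let $\nu=f\pi$. Define $\varrho_i=\nu(x_i\mid x_{<i})/\pi_i(x_i)$, with $\varrho_i=1$ if $x_{<i}$ has $\nu$-probability zero. Put
$$\ell_i=\log\frac{1+\varrho_i}2,\qquad \varphi_i=\ell_i-P_i\ell_i,\qquad e_i=P_i[(\varrho_i-1)\ell_i]\ge0.$$
Here $\varphi_i$ depends only on $x_{\le i}$, and $e_i$ only on $x_{<i}$. Since $P_i[\varrho_i\varphi_i]=e_i$,
$$Q:=E_\nu\sum_ie_i=E_\nu\sum_i\varphi_i .$$
The chain rule and the first inequality in (5) give $\operatorname{Ent}f\le2Q$. The second inequality gives
$$\log P_ie^{t\varphi_i}\le P_i\big[e^{t\ell_i}-1-t\ell_i\big]\le t^2e_i/2 .$$

Consider a class of a reversible strategy $S$, with free set $I$. Integrating the free choices in decreasing order shows that $\exp\sum_{i\in I}(t\varphi_i-t^2e_i/2)$ has conditional $\pi$-mean at most 1. Apply the inequality
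$$E_{\nu'}\phi\le\mathrm{KL}(\nu'\,\|\,\pi')+\log E_{\pi'}e^{\phi}$$
on each class, and average under $\nu$. Using both signs of $t$, we get, for $0<t\le1$,
$$\Big|E_\nu\sum_{i\in S}\varphi_i\Big|\le\frac{H_S(f)}t+\frac t2\,E_\nu\sum_{i\in S}e_i .$$
Apply this to each $S_A$. By (1) and (2),
$$Q\le\frac{|\mathcal A|\,\bar H(f)}t+\frac t2(2^r-1)\,Q .$$
Taking $t=1/(2^r-1)$ gives $Q\le2\Gamma(m,r)\bar H(f)$. ∎

### A.4 The Lower Bound

This section proves Theorem 3.

**Parameters:** Choose a prime $v$ with $11d\le v\le22d$, and put
$$k=v^2,\qquad M=\lfloor m^{1/10}\rfloor,\qquad q=M^4.$$
The assumption on $m$ gives $M\ge(32d)^{4d}\ge4k^{2d}$.

Let $\Lambda=\mathbb Z_v^2$ be a set of $k$ *directions*. A *bundle* is a set $\{(i,\alpha i+\alpha'):i\in\mathbb Z_v\}$ with $\alpha,\alpha'\in\mathbb Z_v$. There are $k$ bundles, each containing $v$ directions. Two distinct directions lie in at most one common bundle.

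The addresses are the points of $V=\mathbb Z_q^\Lambda$, so $n=q^k$. For $z\in V$ and $J\subseteq\Lambda$ with $|J|\le d$, the *flat* $F(z,J)$ consists of the points that agree with $z$ outside $J$. Its dimension is $|J|$. There are at most $k^sn/q^s$ flats of dimension $s$.

**Checksums:** For a single point, put $\psi_{\{z\}}=x_z\in\{0,1\}$. For each flat $F$ of dimension $s\ge1$, choose an offset $\omega_F$ modulo $M^s$. Define $\psi_F\in\{0,\dots,M^s-1\}$ recursively by
$$\sum_{\text{flats }F'\subseteq F}\psi_{F'}\equiv\omega_F\pmod{M^s}.\tag{6}$$
Thus $\psi_F$ depends only on the bits in $F$, and $0\le\psi_F\le M^{\dim F}$. Our test function is
$$f=\sum_{\text{all flats }F}\psi_F.$$
We choose the offsets independently and uniformly. Since (6) is triangular, for each fixed $x$ the values $\psi_F$ with $\dim F\ge1$ are independent and uniform.

**Safety:** Let $j\in J$ and $s=|J|\le d$. The *pair* of the triple $(z,j,J)$ consists of $F=F(z,J)$ and $G=F(z,J\setminus\{j\})$. Put
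$$\sigma(z,j,J)=(\psi_F+\psi_G)\bmod M^s,$$
and call the triple *safe* if $\sigma\ge M^{s-1}$. Because $0\le\psi_G\le M^{s-1}$, two facts follow.

- If the triple is safe, then $\psi_F+\psi_G=\sigma$ as integers.
- If it is unsafe, then $\psi_F$ is congruent to an integer in $[-M^{s-1},M^{s-1})$. This is a fixed set of residues, of density $2/M$.

**Strategies:** Let $\Phi$ be a single direction or a bundle, and let $j\in\Phi$. Define $\operatorname{lev}^\Phi_j(z)\in\{1,\dots,d,\infty\}$ to be the least $|J|$ such that $J\cap\Phi=\{j\}$ and $(z,j,J)$ is unsafe. For $c\in\mathbb Z_q$ and $\mathbf s\in\{1,\dots,d,\infty\}^\Phi$, put
$$W=\Big\{z:\sum_{j\in\Phi}z_j=c\Big\},\qquad S_{\Phi,c,\mathbf s}(x)=\{z\in W:\operatorname{lev}^\Phi_j(z)=s_j\text{ for all }j\in\Phi\}.$$

**Lemma 6.** *Suppose that $y$ agrees with $x$ outside $S=S_{\Phi,c,\mathbf s}(x)$. Let $z\in W$, $J\cap\Phi=\{j\}$, and $|J|\le d$, and let $(F,G)$ be the pair of $(z,j,J)$.*

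*(i) If $|J|\le s_j$, then $\sigma(z,j,J)$ is the same at $x$ and $y$.*

*(ii) If $|J|<s_j$, then $\psi_F+\psi_G$ is the same at $x$ and $y$.*

*In particular, $S_{\Phi,c,\mathbf s}$ is reversible.*

*Proof.* We prove (i) and (ii) together by induction on $|J|$. Since $J\cap\Phi=\{j\}$, we have $F\cap W=G$. The subflats of $F$ that meet $W$ split into pairs $(F',F'\cap W)$, where $F'$ has $j$ among its directions. Apart from $(F,G)$, each is the pair of a triple $(z',j,J')$ with $z'\in W$ and $J'\subsetneq J$.

If $|J|\le s_j$, the sums over these smaller pairs are unchanged, by the induction hypothesis (ii). The subflats that miss $W$ contain no changed bit. Equation (6) now gives (i).

Suppose $|J|<s_j$. If $G$ misses $S$, then so does $F$, and (ii) is immediate. Otherwise take $z'\in G\cap S$. The triple $(z',j,J)$ has the same pair, and it is safe at $x$ because $\operatorname{lev}^\Phi_j(z')=s_j>|J|$. By (i), it is safe at $y$ with the same $\sigma$. This proves (ii).

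Finally, membership of $z\in W$ in $S_{\Phi,c,\mathbf s}$ is determined by the quantities in (i). So the strategy selects the same set at $x$ and $y$. ∎

Our family has two kinds of strategy.

- *Main strategies* have $\Phi=\{j\}$ and $s_j=\infty$.
- *Fallback strategies* have $\Phi$ a bundle and at least $v-d$ finite entries in $\mathbf s$.

Since $2k\le M^{1/2}$ and $(d+1)^v\le k^{11d}\le M^{11/2}$, there are at most $2kq(d+1)^v\le M^{10}\le m$ strategies. Add empty strategies to make the number exactly $m$. For each $\Phi$, an address lies in at most one $S_{\Phi,c,\mathbf s}(x)$. Hence it is free in at most $2k\le968d^2$ strategies.

**Lemma 7.** *The family is covering, for every choice of offsets.*

*Proof.* Suppose that no main strategy frees $z$. Then for each direction $j$ there is an unsafe triple $(z,j,J_j)$. For a bundle $\Phi\ni j$, call $j$ *spoiled in $\Phi$* if $J_j\cap\Phi\ne\{j\}$. Each $j$ is spoiled in at most $d-1$ bundles. There are $k$ directions and $k$ bundles, so some bundle has at most $d-1$ spoiled directions. All its other directions have finite level. Thus a fallback strategy frees $z$. ∎

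**Lemma 8.** *Averaged over the offsets, $\sum_aD_{S_a}(f)\le2M^{-d}n$.*

*Proof.* Consider a main strategy, with $W=\{z:z_j=c\}$. The flats with $j$ among their directions are paired with the flats in $W$ of dimension less than $d$. By Lemma 6(ii), the sum over each pair is constant on classes. The checksums of flats that miss $W$ are also constant on classes. Hence
$$f-\sum_{F\subseteq W,\ \dim F=d}\psi_F$$
is constant on classes, and
$$D_S(f)\le E_x\Big[\Big(\sum_{F\subseteq W,\ \dim F=d}\big(\psi_F-\tfrac{M^d-1}2\big)\Big)^2\Big].$$
On averaging over the offsets, the cross terms vanish and each flat contributes at most $M^{2d}$. A flat lies in at most $k$ of these sets $W$. The main strategies therefore contribute at most
$$k\cdot k^d\frac n{q^d}\,M^{2d}=k^{d+1}M^{-2d}n\le M^{-d}n.$$

Now consider the fallback strategies. Flipping one bit changes $f$ by at most $\sum_{s=0}^d(kM)^s\le2(kM)^d$. So $|R_zf|\le(kM)^d$. The Efron–Stein inequality on each class gives
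$$D_S(f)\le E_x\sum_{z\in S}(R_zf)^2\le M^{2d+1}E_x|S|.$$

Fix $x$, $z$, and a bundle $\Phi$. If a fallback strategy for $\Phi$ frees $z$, then there are $v-d$ directions $j\in\Phi$ with unsafe triples $(z,j,J_j)$ satisfying $J_j\cap\Phi=\{j\}$. There are at most $v^d$ choices for these directions, and at most $k^d$ choices for each $J_j$. The flats $F(z,J_j)$ are distinct, so their checksums are independent. The probability of this event is therefore at most
$$v^d\Big(\frac{2k^d}M\Big)^{v-d}\le v^dM^{-5d}.$$
Sum over the $n$ addresses and $k$ bundles, and use $kv^d\le M$. The fallback strategies contribute at most $M^{2-3d}n\le M^{-d}n$. ∎

*Proof of Theorem 3.* Up to an additive constant, $f=\sum_zx_z+\xi$, where $\xi$ is the sum of $\psi_F-(M^{\dim F}-1)/2$ over flats of positive dimension. By independence of the checksums,
$$E_\omega\|\xi\|^2\le n\sum_{s=1}^d\Big(\frac{kM^2}q\Big)^s\le\frac nM .$$
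By Markov's inequality and Lemma 8, there are offsets for which both
$$\sum_aD_{S_a}(f)\le6M^{-d}n\qquad\text{and}\qquad\|\xi\|^2\le\frac{3n}M\le\frac n{16}.$$
The sum of the bits has standard deviation $\sqrt n/2$, so $\operatorname{Var}f\ge n/16$. By Lemmas 6 and 7, the strategies form a covering family of overlap $968d^2$. Its relaxation time is at least
$$\frac{\operatorname{Var}f}{\bar D(f)}\ge\frac{mM^d}{96}\ge\frac m{96\cdot2^d}\,m^{d/10}\ge m^{d/10}.\qquad ∎$$
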